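\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={6.5in,8in}]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ac}{\mathtt{ac}}
\newcommand{\Pk}{P_{\mathrm{kc}}}
\newcommand{\Pa}{P_{\mathrm{ac}}}
\newcommand{\Pt}{P_{\mathrm{te}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Trading Memory for Data in Learning with Augmented Classes\\ over Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \emph{unbiased risk estimator} (URE) for \emph{learning with augmented classes} (LAC) combines $n$ labeled examples of the known classes with $m$ unlabeled test examples. For a model of $M$ predictors, any bounded loss and a fixed, known mixture proportion $\theta$, it gives excess risk $O(\sqrt{(\log M)/N})$, where $N=\min\{n,\theta m\}$. However, the labeled data must still be available when the new classes appear. We ask what is possible if only $B$ bits are kept, together with a data-independent random seed. For $B\le M/384$, we prove that every learner has worst-case excess zero-one risk $\Omega(\min\{1,\sqrt{M/(BN)}\})$, already for decision stumps. When $B$ is at least a constant times $N\log^2M$, a compressed URE with an exponential-time decoder attains this bound within a factor $O(\log M)$, for every bounded loss and every model of size $M$. For summaries consisting of non-adaptively chosen means of bounded features, known to tolerance $M^{-p}$ with $p\ge3$ fixed, we also show where this exchange of memory for data ends. At any small constant accuracy and for all $m\ge C\log M$, the number of means needed in the worst case is $M/m+\sqrt M$, up to a factor $M^{o(1)}$.
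\end{abstract}

\section{Introduction}
A classifier is often used long after it was trained, in an environment that has since changed. In \emph{learning with augmented classes} (LAC) \cite{da}, the change is the arrival of classes that had no labeled examples. The learner receives unlabeled data from the new environment, and must recognize the new classes while still classifying the known ones.

Zhang et al.\ \cite{zhang} derived an \emph{unbiased risk estimator} (URE) for this problem with one-versus-rest losses. Shu et al.\ \cite{shu} extended it to arbitrary losses and proved an estimation error bound of order $1/\sqrt n+1/\sqrt m$. As they note, this order cannot be improved without further assumptions.

These methods use another resource that has not been accounted for. The labeled data are collected before the environment changes, and the unlabeled data afterwards. To evaluate the URE, one must keep the labeled sample, or its average loss for every predictor, until then. Class-incremental learning \cite{icarl} and source-free open-set adaptation \cite{kundu} aim to avoid this storage. Without augmented classes, a model of $M$ predictors needs only $\lceil\log_2M\rceil$ bits, namely the index of the empirical risk minimizer. We ask how far the labeled part of the URE can be compressed when augmented classes may appear.

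Two effects compete. The learner does not know in advance which predictors the new classes will make relevant. On the other hand, the unlabeled data contain fresh examples of the known classes, so part of what was forgotten can be learned again. With $N=\min\{n,\theta m\}$ and the mixture proportion $\theta$ fixed, our contributions are as follows.
\begin{itemize}
\item We give a \emph{compressed} URE for every bounded loss and every finite model. With $B$ bits, where $CN\log^2M\le B\le M$, its excess risk is $O(\sqrt{M/(BN)}\log M)$.
\item We prove the lower bound $\Omega(\min\{1,\sqrt{M/(BN)}\})$ on the excess zero-one risk of every learner that keeps $B\le M/384$ bits. In particular, retaining the rate of the uncompressed URE requires $\Omega(M/\log M)$ bits in the worst case, once $N\ge C\log M$.
\item We prove that a summary of non-adaptively chosen means of bounded features, with inverse-polynomial tolerance, needs $M^{1/2-o(1)}$ means even if the unlabeled distribution is known exactly. This determines the trade-off for such summaries at small constant accuracy, up to a factor $M^{o(1)}$.
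\end{itemize}

\section{Preliminaries}
This section recalls the LAC problem and defines the memory constraint. Logarithms are natural unless a base is shown.

\paragraph{Learning with augmented classes.}
The known labels are $\mathcal Y'=\{1,\dots,k\}$, and all new classes share the label $\ac$. The \emph{class shift condition} \cite{zhang} states that
\begin{equation}\label{shift}
\Pt=\theta\Pk+(1-\theta)\Pa,
\end{equation}
where $\Pk$ has labels in $\mathcal Y'$ and $\Pa$ has label $\ac$. We assume that $\theta\in(0,1)$ is known. The labeled sample consists of $n$ independent draws from $\Pk$. The unlabeled sample $x_1,\dots,x_m$ is drawn independently from the instance marginal of $\Pt$. We write $n=\infty$ if $\Pk$ is given exactly, and $m=\infty$ if that marginal is given exactly. Throughout,
\[
N=\min\{n,\theta m\},\qquad \theta_0=\min\{\theta,1-\theta\}.
\]

\paragraph{Unbiased risk estimator for LAC.}
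Let $\cF$ be a model of $M\ge2$ predictors and $\cL$ a loss with values in $[0,1]$. The risk is $R(f)=\E_{\Pt}\cL(f(x),y)$. Define $h(x,y)\in[-1,1]^{\cF}$ by
\[
h_f(x,y)=\cL(f(x),y)-\cL(f(x),\ac).
\]
Let $\mu=\E_{\Pk}h$, and let $\widehat\mu$ be the average of $h$ over the labeled sample. The URE of Shu et al.\ \cite{shu} is
\begin{equation}\label{ure}
\widehat R(f)=\theta\widehat\mu_f+\frac1m\sum_{j=1}^m\cL(f(x_j),\ac).
\end{equation}
Eq.~(\ref{shift}) gives $\E\widehat R(f)=R(f)$, and Hoeffding's maximal inequality gives
\begin{equation}\label{base}
\E\max_{f\in\cF}|\widehat R(f)-R(f)|\le\sqrt{2\log(2M)}\Big(\frac{\theta}{\sqrt n}+\frac1{\sqrt m}\Big).
\end{equation}

\paragraph{Learning from a summary.}
We split the learner into a training phase and a test phase.

\begin{definition}[$B$-bit learner]
An \emph{encoder} maps the labeled sample to a summary $W\in\{0,1\}^B$. A \emph{decoder} maps $W$ and the unlabeled sample to a predictor $g$, which need not lie in $\cF$. Both may use a common random seed that is independent of the data. The \emph{excess risk} is $\E R(g)-\min_{f\in\cF}R(f)$.
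\end{definition}

Neither running time nor working space within a phase is restricted. Many summaries are averages over the labeled data, such as class means, second moments, random-feature embeddings and $\widehat\mu$ itself. We model them as non-adaptive statistical queries \cite{kearns}.

\begin{definition}[Moment learner]
A \emph{moment learner} of dimension $r$ and tolerance $\tau\in(0,1]$ uses its seed to choose any map $\phi:\mathcal X\times\mathcal Y'\to[-1,1]^r$. Its decoder receives the seed, the unlabeled sample and a vector $W$ with $\|W-\E_{\Pk}\phi\|_\infty\le\tau$. Its excess risk is the worst case over all rules for choosing such a $W$.
\end{definition}

\section{The Proposed Method}
We first construct the compressed URE and bound its error. We then extend it to shifted class priors.

\subsection{A Compressed Unbiased Risk Estimator}
The decoder guesses which unlabeled examples belong to which known classes, and each guess gives a candidate for $\widehat\mu$. One random sketch selects a good candidate. A second sketch corrects it and removes the bias.

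Fix integers $1\le t\le\min\{n,\theta m/2\}$ and $1\le r\le M$, and put
\[
\ell=\lceil 2t/\theta\rceil\le m,\qquad r_0=\big\lceil24\log\big(t(k\ell)^t\big)\big\rceil=O\big(t\log(2kt/\theta)\big).
\]
The seed contains matrices $G_0\in\{\pm1\}^{r_0\times M}$ and $G\in\{\pm1\}^{r\times M}$ with independent uniform entries. The encoder computes $G_0\widehat\mu$ and $G\widehat\mu$. It rounds each coordinate $a$ to $\lfloor ta+U\rfloor/t$, using a fresh uniform $U\in[0,1)$ from the seed, and stores the resulting vectors $W_0$ and $W_1$.

The decoder forms the candidate set
\[
\mathcal U=\Big\{\frac1t\sum_{i=1}^th(x_{j_i},y_i):\ j_1,\dots,j_t\le\ell,\ \ y_1,\dots,y_t\in\mathcal Y'\Big\}
\]
and computes
\[
\widehat u\in\arg\min_{u\in\mathcal U}\|W_0-G_0u\|_2,\qquad
\widetilde\mu=\widehat u+\frac1rG^\top(W_1-G\widehat u),
\]
breaking ties in a fixed order. The \emph{compressed URE} $\widetilde R$ is Eq.~(\ref{ure}) with $\widetilde\mu$ in place of $\widehat\mu$. The decoder outputs a minimizer $\widetilde f$ of $\widetilde R$ over $\cF$. The exhaustive search over $\mathcal U$ takes exponential time, so the method shows what is statistically possible.

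\subsection{Theoretical Analysis}
\begin{theo}\label{upper}
For every loss with values in $[0,1]$ and every model of size $M$, the encoder stores at most $(r_0+r)\lceil\log_2(2Mt+1)\rceil$ bits. Under Eq.~(\ref{shift}), $\E\widetilde R(f)=R(f)$ for every $f\in\cF$, and
\begin{equation}\label{sketch}
\E\|\widetilde\mu-\widehat\mu\|_\infty\le16\sqrt{\frac{M\log(2M)}{rt}}.
\end{equation}
Consequently,
\[
\E R(\widetilde f)-\min_{f\in\cF}R(f)\le32\,\theta\sqrt{\frac{M\log(2M)}{rt}}+2\sqrt{2\log(2M)}\Big(\frac{\theta}{\sqrt n}+\frac1{\sqrt m}\Big).
\]
\end{theo}

Appendix~\ref{pf-upper} contains the proof. The compression error depends on the product $rt$, so more data allow a proportionally shorter correction sketch. The selection sketch grows with $t$, and at constant accuracy the two lengths balance near $\sqrt M$. Section~\ref{lowersec} proves a lower bound for each of these two effects.

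\subsection{Handling Class Prior Shift}
Suppose that the $i$-th known class has a test prior $\theta^i_{\mathrm{te}}\ge\theta_{\min}>0$, which is revealed only to the decoder. Suppose also that each class has at least $t$ labeled examples, with $t\le\theta_{\min}m/2$. The proof of Eq.~(\ref{sketch}) uses only that $\Pt$ contains $\Pk$ with weight at least $\theta$. It therefore applies to each class separately, with $\theta_{\min}$ in place of $\theta$, and gives vectors $\widetilde\mu^1,\dots,\widetilde\mu^k$. Replacing $\theta\widetilde\mu$ by $\sum_i\theta^i_{\mathrm{te}}\widetilde\mu^i$ yields an unbiased estimator of the shifted risk in \cite[Theorem~3]{shu} from $k$ summaries.

\section{Lower Bounds}\label{lowersec}
We now show how far the compression can be improved, first for arbitrary summaries and then for moment learners.

\subsection{Setup}
Let $M=2d$ and $\mathcal X=\{\pm1\}^d\cup\{0\}$, and use the zero-one loss. The \emph{stump model} contains one predictor for each $j\le d$ and $s\in\{\pm1\}$. On the cube, it outputs class $1$ if $x_j=s$ and $\ac$ otherwise. At the origin, every stump outputs $\ac$ if $\theta\le1/2$ and class $1$ otherwise. These are linear classifiers with one nonzero weight. The input dimension is $M/2$, so a summary of $M$ bits is comparable in size to one class mean.

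The bounds concern the risk of the final predictor, so they hold for any training loss and any risk penalty. They also hold for probability-valued predictors $q$ evaluated by the loss $1-q_y$, which is the expected zero-one loss of a label drawn from $q$. This loss is bounded and Lipschitz, so the example satisfies the assumptions of \cite[Theorem~2]{shu}.

\subsection{Main Results}
\paragraph{Results on arbitrary summaries.}
The first bound makes no assumption about the form of the summary.

\begin{theo}\label{lower}
Let $\theta\in(0,1)$, let $n,m\in\{1,2,\dots,\infty\}$, and let $1\le B\le M/384$. For every $B$-bit learner there is a distribution satisfying Eq.~(\ref{shift}), with Bayes classifier in the stump model, on which the excess risk is at least
\[
\frac{\theta_0}{96}\min\Big\{1,\sqrt{\frac{M}{BN}}\Big\}.
\]
\end{theo}

The proof is in Appendix~\ref{pf-lower}. Since $N$ is a minimum, both samples must grow to make up for lost memory. For fixed $\theta$ and finite $N\ge C\log M$, the rate $O(\sqrt{(\log M)/N})$ of the uncompressed URE requires $B=\Omega(M/\log M)$. Storing a rounded $\widehat\mu$ attains that rate with $O(M\log N)$ bits.

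Let $\mathcal E(M,B,n,m)$ be the minimax excess risk of $B$-bit learners, in the worst case over losses with values in $[0,1]$ and models of size $M$.

\begin{corollary}\label{tight}
Fix $k$ and $\theta$. There are $c,C>0$ such that, for even $M$, $N\ge2$ and $CN\log^2M\le B\le M/384$,
\[
c\min\Big\{1,\sqrt{\frac M{BN}}\Big\}\le\mathcal E(M,B,n,m)\le C\log M\cdot\min\Big\{1,\sqrt{\frac M{BN}}\Big\}.
\]
\end{corollary}

In this range, the memory constraint multiplies the rate $1/\sqrt n+1/\sqrt m$ by $\sqrt{M/B}$, up to logarithmic factors, until the error reaches a constant.

\paragraph{Results on moment learners.}
Theorem~\ref{lower} becomes vacuous as both samples grow, whereas the summary of Theorem~\ref{upper} stops shrinking near $\sqrt M$. No choice of nonlinear features removes this barrier.

\begin{theo}\label{barrier}
There is an absolute constant $C$ with the following property. Let $\theta\in(0,1)$, and consider a moment learner with tolerance $\tau\in(0,1]$ and dimension
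\[
1\le r\le\sqrt M\exp\big(-C\sqrt{\log(M/\tau)}\big).
\]
There is a distribution satisfying Eq.~(\ref{shift}), with Bayes classifier in the stump model, on which its excess risk exceeds $\theta_0/3$. This holds for every $m$, including $m=\infty$.
\end{theo}

The proof is in Appendix~\ref{pf-barrier}. The known class is a mixture of weakly separated clusters whose weights are slightly perturbed. The augmented class cancels the perturbation, so the unlabeled data reveal nothing about it. Hypercontractivity prevents any combination of features from isolating a few clusters. The unknown weights then mask the signal in all $r$ means at once.

\begin{corollary}\label{moment}
Fix $k$, $\theta$, $p\ge3$ and $0<\varepsilon<\theta_0/96$. Let $r^\star$ be the least dimension at which moment learners with tolerance $M^{-p}$ can guarantee excess risk $\varepsilon$, for every loss with values in $[0,1]$ and every model of size $M$. There are $c,C>0$ such that, for all large even $M$ and all $m\ge C\log M$,
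\[
c\Big(\frac{M}{m\log M}+\sqrt M\,e^{-C\sqrt{\log M}}\Big)\le r^\star\le C\Big(\frac Mm+\sqrt M\Big)\log M.
\]
\end{corollary}

\subsection{Further Analysis}
The restriction to moment learners in Theorem~\ref{barrier} cannot simply be dropped. Standard correlated sampling \cite{holenstein,br} gives the following.

\begin{proposition}\label{infinite}
If $\mathcal X$ is finite and $n=m=\infty$, then excess risk $\varepsilon\in(0,1)$ is attainable with $O(s\log(2ks/\theta))$ bits, where $s=\lceil32\log(2M)/\varepsilon^2\rceil$.
\end{proposition}

The corollaries and the proposition are proved in Appendix~\ref{pf-rest}. For arbitrary summaries, finite samples and $B$ well below $N$, Theorem~\ref{lower} still applies, but we do not know whether it is tight.

\section{Related Work}
We review the closest results and identify the techniques that we borrow.

\paragraph{Augmented classes and positive-unlabeled learning.}
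The UREs of \cite{zhang,shu} extend the risk rewriting used in positive-unlabeled learning \cite{duplessis}, which is the case $k=1$. Mansouri and Ben-David \cite{mansouri} proved nearly matching sample complexity lower bounds for that case. These works give the learner both samples together. Our hard distributions use only one known class, so our lower bounds also hold for positive-unlabeled learning.

\paragraph{Memory and memorization.}
Chen, Papadimitriou and Peng \cite{chen} proved memory lower bounds for a sequence of labeled tasks. The closest result to Theorem~\ref{lower} is due to Feldman, Kornowski and Lyu \cite{fkl}, who build on Brown et al.\ \cite{brown}. For Gaussian and Boolean cluster identification in dimension $d$, they show that constant accuracy requires memorizing about $d/n$ bits, which is tight up to logarithms for $n\lesssim\sqrt d$. Our dependence on $n$ has the same form. Their problems have a $d$-dimensional target and no second sample. Ours have a target described by $\log_2M$ bits, and we also obtain the dependence on the unlabeled sample and on the accuracy. For the dependence on $n$, we use the Beta-prior fingerprinting identity of Steinke and Ullman \cite{su}. Livni \cite{livni} earlier combined fingerprinting with mutual information.

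\paragraph{Sketching with side information.}
Our sketches are the usual random sign sketches \cite{ams,ccf}. Enumerating the labelings of an unlabeled sample is also a known device \cite{hopkins}. Wyner--Ziv mean estimators \cite{mayekar} save communication when the decoder holds a nearby vector. Similarly, approximating an $\ell_\infty$ distance in dimension $d$ within a factor $K$ needs $\Omega(d/K^2)$ bits \cite{bjks}, and our hidden coordinate follows that construction. In LAC, the side information is a sample from a mixture, and the decoder must also identify the known component. Theorem~\ref{barrier} shows that this carries a separate cost for moment learners.

\section{Conclusion}
We studied how much of the labeled data must be remembered for LAC over a finite model. In the range of Corollary~\ref{tight}, the optimal worst-case excess risk is $\min\{1,\sqrt{M/(BN)}\}$ up to one logarithmic factor, and an estimator that remains exactly unbiased attains it. For moment learners with inverse-polynomial tolerance, no amount of unlabeled data reduces the summary below $M^{1/2-o(1)}$ means. It remains open to find the trade-off for arbitrary summaries when $B$ is much smaller than $N$, and to decode the compressed URE efficiently.

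\appendix
\section{Proof of Theorem \ref{upper}}\label{pf-upper}
Each coordinate of $G_0\widehat\mu$ and $G\widehat\mu$ lies in $[-M,M]$, so its rounded value has at most $2Mt+1$ possibilities. This gives the memory bound. The rounding errors have conditional mean zero and magnitude at most $1/t$.

\paragraph{A good candidate exists.}
Since $\theta\ell\ge2t$, the Chernoff bound shows that at least $t$ of $x_1,\dots,x_\ell$ come from $\Pk$, except with probability $e^{-t/4}\le2/t$. On this event, let $u^\star\in\mathcal U$ be formed from the first $t$ such examples and their true labels. These examples are independent draws from $\Pk$. Otherwise, let $u^\star$ be any candidate. The vectors $u^\star$, $\mu$ and $\widehat\mu$ lie in $[-1,1]^M$, so
\[
\E\|u^\star-\mu\|_2^2\le\frac Mt+4M\cdot\frac2t=\frac{9M}t,\qquad
\E\|u^\star-\widehat\mu\|_2^2\le\frac{18M}t+\frac{2M}n\le\frac{20M}t.
\]

\paragraph{The first sketch selects a good candidate.}
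For a unit vector $z$ and a uniform sign vector $\xi$, the variable $Y=\langle\xi,z\rangle^2$ has $\E Y=1$ and $\E Y^2\le3$. Hence $\E e^{-Y/6}\le\exp(-\frac16+\frac1{24})$. Markov's inequality then gives, for every fixed vector $z$,
\[
\Pr\big(\|G_0z\|_2^2<r_0\|z\|_2^2/2\big)\le e^{-r_0/24}.
\]
Condition on the data and apply this to $z=\widehat\mu-u$ for all $u\in\mathcal U$. Since $|\mathcal U|\le(k\ell)^t$, the total failure probability is at most $1/t$. Outside the failure event, the definition of $\widehat u$ gives
\[
\sqrt{r_0/2}\,\|\widehat\mu-\widehat u\|_2\le\|G_0(\widehat\mu-\widehat u)\|_2\le\|G_0(\widehat\mu-u^\star)\|_2+2\sqrt{r_0}/t.
\]
Squaring and using $\E\|G_0z\|_2^2=r_0\|z\|_2^2$, we obtain
\begin{equation}\label{select}
\E\|\widehat\mu-\widehat u\|_2^2\le4\cdot\frac{20M}t+\frac{16}{t^2}+\frac{4M}t\le\frac{100M}t.
\end{equation}

\paragraph{The second sketch corrects the candidate.}
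Condition on the data, $G_0$ and $W_0$. This fixes $z=\widehat\mu-\widehat u$. With $e=W_1-G\widehat\mu$,
\[
\widetilde\mu_f-\widehat\mu_f=\frac1r\sum_{i=1}^r\sum_{f'\ne f}G_{if}G_{if'}z_{f'}+\frac1r\sum_{i=1}^rG_{if}e_i.
\]
Both terms have mean zero, which proves that $\widetilde R$ is unbiased. For fixed $f$, the products $G_{if}G_{if'}$ are independent uniform signs. The first term is therefore sub-Gaussian with variance proxy $\|z\|_2^2/r$. The second has magnitude at most $1/t$. The maximal inequality and Eq.~(\ref{select}) give
\[
\E\|\widetilde\mu-\widehat\mu\|_\infty\le10\sqrt{\frac{2M\log(2M)}{rt}}+\frac1t,
\]
which implies Eq.~(\ref{sketch}) because $r\le M$. Finally, the excess risk is at most $2\E\max_f|\widetilde R(f)-R(f)|$. Eqs.~(\ref{base}) and (\ref{sketch}) complete the proof.\qed

\section{Proof of Theorem \ref{lower}}\label{pf-lower}
Both lower bounds use the following construction. Given distributions $P$ and $Q$ on the cube with $P\le2Q$, let $\Pt$ put mass $\theta_0$ on $P$ with label $1$, and mass $\theta_0$ on $2Q-P$ with label $\ac$. Put the remaining mass at the origin, with the label that the stumps predict there. The known class then has total mass $\theta$. The distribution $\Pk$ depends only on $P$, and the unlabeled distribution depends only on $Q$.

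We may assume that the learner predicts only $1$ or $\ac$, and we encode these as $+1$ and $-1$. Every predictor $g$ satisfies
\begin{equation}\label{risk}
R(g)\ge\theta_0\big(1-\E_Pg+\E_Qg\big),
\end{equation}
with equality for stumps. For $z\in[-1,1]^d$, let $\Pi_z$ be the product distribution on the cube with mean $z$. Let $z^{j\to b}$ denote $z$ with its $j$-th coordinate replaced by $b$.

\paragraph{The prior.}
Fix $a\ge1$. Draw $v_1,\dots,v_d$ independently, with $(1+v_j)/2\sim\mathrm{Beta}(a/2,a/2)$. Independently draw $J$ uniformly from $\{1,\dots,d\}$. Set
\[
P=\Pi_v,\qquad Q=\Pi_{v^{J\to0}}.
\]
Then $P(x)=(1+v_Jx_J)Q(x)$, so $P\le 2Q$ and a stump on coordinate $J$ is a Bayes classifier. The encoder's input does not depend on $J$.

Let $Z_j=g(x)x_j$, where $g$ is the decoder's output when $J=j$ and $x$ is a fresh draw from the corresponding $Q$. By Eq.~(\ref{risk}), the excess risk averaged over the prior is at least
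\begin{equation}\label{excess}
\theta_0\big(\E|v_1|-\gamma\big),\qquad\text{where }\gamma=\frac1d\sum_{j=1}^d\E[Z_jv_j].
\end{equation}

We use three standard facts. First, after observing signs $X_1,\dots,X_t$ that are independent with mean $v_j$ given $v_j$, the posterior mean of $v_j$ is $\sum_iX_i/(a+t)$. Second, for a sign $X$ and any variables $W$ and $S$, Pinsker's inequality gives
\begin{equation}\label{pinsker}
\E\big(\E[X\mid W,S]-\E[X\mid S]\big)^2\le2I(W;X\mid S).
\end{equation}
Third, if the coordinates of a vector $X$ are independent given $S$, then $\sum_jI(W;X_j\mid S)\le I(W;X\mid S)$.

\begin{lemma}\label{lem-m}
If $m<\infty$, then $\gamma\le a^{-1}\sqrt{2B(a+1+2\theta m)/d}$.
\end{lemma}
\begin{proof}
Condition on the seed and on which unlabeled examples lie on the cube. These are independent of $(v,J)$. Let $m_0$ be the number of such examples, and let $\gamma_j=\E[Z_jv_j]$ under this conditioning.

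Given $v$, draw an infinite sequence of independent rows $X_1,X_2,\ldots\sim\Pi_v$, independently of $W$. We realize $Z_j$ by replacing the $j$-th entries of the first $m_0+1$ rows with fresh uniform signs. The first $m_0$ modified rows are the unlabeled examples on the cube, and the last is the test point. Given $v$, the variable $Z_j$ is independent of the original $j$-th column. Hence $\E[Z_jX_{ij}]=\gamma_j$ for every $i$. The posterior mean formula gives
\[
\E\Big[Z_j\big(X_{t+1,j}-\E[X_{t+1,j}\mid X_{\le t}]\big)\Big]=\gamma_j-\frac{t}{a+t}\gamma_j=\frac{a\gamma_j}{a+t}.
\]
For $t\ge m_0+1$, the variable $Z_j$ is a function of $W$, $X_{\le t}$ and the fresh signs. We may therefore replace the first $X_{t+1,j}$ on the left by its conditional expectation given $(W,X_{\le t})$. Since $|Z_j|=1$, Eq.~(\ref{pinsker}) yields
\[
\frac{a^2\gamma_j^2}{(a+t)^2}\le2I(W;X_{t+1,j}\mid X_{\le t}).
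\]
The coordinates of $X_{t+1}$ are independent given $X_{\le t}$, because the prior is a product. Summing over $j$ and over $t\ge m_0+1$, and using the chain rule, we get
\[
\frac{a^2}{a+m_0+1}\sum_j\gamma_j^2\le2\sum_{t\ge m_0+1}I(W;X_{t+1}\mid X_{\le t})\le2B.
\]
Thus $d^{-1}\sum_j\gamma_j\le a^{-1}\sqrt{2B(a+m_0+1)/d}$. Since $\E m_0=2\theta_0m\le2\theta m$, Jensen's inequality removes the conditioning.
\end{proof}

\begin{lemma}\label{lem-n}
If $n<\infty$, then $\gamma\le a^{-1}\sqrt{2Bn/d}$.
\end{lemma}
\begin{proof}
Condition on the seed and on which labeled examples equal the origin, and again write $\gamma_j=\E[Z_jv_j]$. Then $W$ is a function of $n$ rows $Y_1,\dots,Y_n$, drawn independently from $\Pi_v$. Even when $m=\infty$, the variable $Z_j$ is a function of $W$, $(v_i)_{i\ne j}$ and independent randomness. The posterior mean formula gives $\E[Z_j\sum_iY_{ij}]=(a+n)\gamma_j$. By Eq.~(\ref{pinsker}),
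\[
a\gamma_j=\sum_{i=1}^n\E[Z_j(Y_{ij}-v_j)]\le\sum_{i=1}^n\sqrt{2I(W;Y_{ij}\mid v)}.
\]
The $nd$ entries $Y_{ij}$ are independent given $v$, so $\sum_{i,j}I(W;Y_{ij}\mid v)\le B$. Summing over $j$ and applying the Cauchy--Schwarz inequality gives $a\sum_j\gamma_j\le\sqrt{2Bnd}$.
\end{proof}

The theorem is trivial if $N=\infty$. Otherwise, choose $a=\max\{1,192BN/d\}$. The two lemmas and the assumption $B/d\le1/192$ give
\[
\gamma\le\frac1a\sqrt{\frac{4B(a+N)}d}\le\frac1a\sqrt{\frac a{48}+\frac a{48}}=\frac1{\sqrt{24a}}.
\]
The prior has $\E v_1^2=1/(a+1)$ and $\E v_1^4=3/((a+1)(a+3))$. By H\"older's inequality,
\[
\E|v_1|\ge\frac{(\E v_1^2)^{3/2}}{(\E v_1^4)^{1/2}}\ge\frac1{\sqrt{3(a+1)}}\ge\frac2{\sqrt{24a}}.
\]
Hence the quantity in Eq.~(\ref{excess}) is at least $\theta_0/\sqrt{24a}$, and some $(v,J)$ has at least this excess risk. Since $24a=\max\{24,\,96^2BN/M\}$, the theorem follows.\qed

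\section{Proof of Theorem \ref{barrier}}\label{pf-barrier}
In this section, $C$ denotes absolute constants. We use two published inequalities.
\begin{itemize}
\item \emph{Bonami's inequality} \cite[Chapter~9]{odonnell}. If $F(c)=\sum_S\widehat F(S)\prod_{j\in S}c_j$ and $c$ is uniform on the cube, then $(\E F^4)^{1/2}\le\sum_S3^{|S|}\widehat F(S)^2$.
\item \emph{The matrix Chernoff bound} \cite{tropp}. Let $X_i$ be independent positive semidefinite $r\times r$ matrices with $\|X_i\|\le L$ and $\sum_i\E X_i\succeq\beta I$. Then $\sum_iX_i\succeq\beta I/2$ with probability at least $1-re^{-\beta/(8L)}$.
\end{itemize}
We also need a perturbation bound for Gaussian vectors.

\begin{lemma}\label{gauss}
Let $\xi$ be a standard Gaussian vector and suppose that $AA^\top\succeq\frac38I$. Then the laws of $A\xi$ and $b+(A+A')\xi$ are within total variation distance $C(\|b\|_2+\|A'\|_F)$.
\end{lemma}
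\begin{proof}
Multiply both vectors by $(AA^\top)^{-1/2}$. This increases $\|b\|_2$ and $\|A'\|_F$ by a factor of at most $2$, so we may assume $AA^\top=I$. We may also assume $\|A'\|_F\le1/6$, since otherwise the claim is trivial. The second covariance is then $I+S$ with $\|S\|_F\le3\|A'\|_F\le1/2$. The Kullback--Leibler divergence of the second law from the first is
\[
\tfrac12\big(\|b\|_2^2+\operatorname{tr}S-\log\det(I+S)\big)\le\tfrac12\big(\|b\|_2^2+\|S\|_F^2\big).
\]
Pinsker's inequality finishes the proof.
\end{proof}

\paragraph{The prior.}
The following parameters depend only on $r$ and $\tau$:
\begin{gather*}
\nu=\frac{\tau}{10\sqrt r},\qquad K=\frac r{\nu^2},\qquad D=\big\lceil\sqrt{\log K}\big\rceil,\qquad \sigma=\sqrt{e^{-D}/3},\qquad H=3^D+1,\\
T=\big\lceil200H^2r\log(100r)\big\rceil,\qquad\kappa=\frac1{16\sqrt{2\log(200T)}}.
\end{gather*}
Independently draw uniform centers $c_1,\dots,c_T\in\{\pm1\}^d$, a uniform coordinate $J$, a uniform sign $s$, and a standard Gaussian vector $\xi=(\xi',\xi'')\in\mathbb R^T\times\mathbb R^r$. Put $w=\kappa\xi'$ and
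\begin{align*}
P&=\frac1{2T}\sum_{i=1}^T\Big[(1+w_i)\,\Pi_{(\sigma c_i)^{J\to s/2}}+(1-w_i)\,\Pi_{0^{J\to s/2}}\Big],\\
Q&=\frac1{2T}\sum_{i=1}^T\Big[\Pi_{(\sigma c_i)^{J\to0}}+\Pi_0\Big].
\end{align*}
We use the construction of Appendix~\ref{pf-lower}. In that construction $\E_{\Pk}\phi=\E_P\phi'$, where
\[
\phi'(x)=(\theta_0/\theta)\,\phi(x,1)+(1-\theta_0/\theta)\,\phi(0,1)\in[-1,1]^r.
\]
From now on we write $\phi$ for $\phi'$. The decoder receives
\[
W=\sum_xP(x)\phi(x)+\nu\xi''.
\]
This formula makes sense even if $P$ is a signed measure, and we extend the decoder arbitrarily to all of $\mathbb R^r$.

Let $\mathcal G$ be the event that $\|w\|_\infty\le1/16$ and $\|\nu\xi''\|_2\le\tau$. A Gaussian tail bound and Markov's inequality give $\Pr(\mathcal G)\ge0.98$. On $\mathcal G$,
\[
P(x)=(1+\rho(x))(1+sx_J/2)\,Q(x),\qquad|\rho(x)|\le1/16,
\]
because $\rho(x)$ is a weighted average of the numbers $\pm w_i$. Thus $P$ is a distribution with $P\le2Q$, the vector $W$ is within the tolerance, and the stump $sx_J$ is a Bayes classifier.

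Put $Z=\E_Q[g(x)x_J]\in[-1,1]$ for the decoder's output $g$. On $\mathcal G$ we have $\E_Pg-\E_Qg\le sZ/2+1/16$, whereas this difference equals $1/2$ for the stump. By Eq.~(\ref{risk}),
\begin{equation}\label{gap}
R(g)-\min_{f\in\cF}R(f)\ge\theta_0\Big(\frac{1-sZ}2-\frac1{16}\Big)\qquad\text{on }\mathcal G.
\end{equation}
It remains to show that $\E[sZ]\le0.1$, without conditioning on $\mathcal G$. The unlabeled distribution is determined by $c=(c_1,\dots,c_T)$ and $J$. Therefore $\E[sZ]\le\E\,\TV(\Lambda_+,\Lambda_-)$, where $\Lambda_s$ is the law of $W$ given the seed, $c$, $J$ and $s$. We bound this expectation for each fixed seed.

\paragraph{Normalizing the features.}
Let $\Sigma$ be the covariance of $\E_{\Pi_{\sigma c_1}}\phi$ over the random center $c_1$. Put
\[
\lambda=4T\nu^2/\kappa^2,\qquad\Gamma=\Sigma+\lambda I,\qquad\psi=\Gamma^{-1/2}\phi.
\]
Since $\lambda\ge\nu^2$, we have $\|\psi(x)\|_2^2\le K$ for all $x$. Let $\Psi(z)=\E_{\Pi_z}\psi=\sum_S\widehat\psi(S)\prod_{j\in S}z_j$, and let $V_i=\Psi(\sigma c_i)-\Psi(0)$. The vectors $V_i$ are independent and centered, and
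\begin{equation}\label{white}
\E V_iV_i^\top+\lambda\Gamma^{-1}=I.
\end{equation}
For a unit vector $u$, Parseval's identity gives
\[
\sum_{S\ne\emptyset}\sigma^{2|S|}\langle u,\widehat\psi(S)\rangle^2\le1,\qquad\sum_S\langle u,\widehat\psi(S)\rangle^2\le K.
\]
Using the first bound for $|S|\le D$ and the second for $|S|>D$, we obtain
\begin{equation}\label{fourier}
\sum_{S\ne\emptyset}(3\sigma^2)^{|S|}\langle u,\widehat\psi(S)\rangle^2\le3^D+e^{-D^2}K\le H.
\end{equation}

\paragraph{The noise covers every direction.}
Eq.~(\ref{fourier}) and Bonami's inequality give $\E\langle u,V_i\rangle^4\le H^2$. Also $\E\|V_i\|_2^2\le r$ by Eq.~(\ref{white}). The Cauchy--Schwarz and Markov inequalities yield
\[
\E\big[\langle u,V_i\rangle^2\,\mathbf 1\{\|V_i\|_2^2>16H^2r\}\big]\le H\cdot\frac1{4H}=\frac14.
\]
Hence the matrices $X_i=V_iV_i^\top\mathbf 1\{\|V_i\|_2^2\le16H^2r\}+\lambda\Gamma^{-1}$ satisfy $\E X_i\succeq\frac34I$ and $\|X_i\|\le17H^2r$. Define the $r\times(T+r)$ matrix
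\[
A=\big[\,V_1/\sqrt T,\ \dots,\ V_T/\sqrt T,\ \sqrt\lambda\,\Gamma^{-1/2}\,\big].
\]
By the matrix Chernoff bound and the choice of $T$, with probability at least $0.99$ over $c$,
\begin{equation}\label{cover}
AA^\top\succeq\frac1T\sum_{i=1}^TX_i\succeq\frac38I.
\end{equation}

\paragraph{One coordinate has little influence.}
For a fixed sign $s$, put
\[
\Delta_i=\Psi\big((\sigma c_i)^{J\to s/2}\big)-\Psi(\sigma c_i)\quad(1\le i\le T),\qquad\Delta_0=\Psi\big(0^{J\to s/2}\big)-\Psi(0).
\]
The function $\Psi$ is multilinear and $\sigma\le1/2$. Therefore $\|\Delta_i\|_2\le\|\partial_J\Psi(\sigma c_i)\|_2$ for $i\ge1$, and $\|\Delta_0\|_2\le\|\widehat\psi(\{J\})\|_2$. We average over $c$ and $J$, use $|S|\le3^{|S|}$, and sum Eq.~(\ref{fourier}) over an orthonormal basis. For every $0\le i\le T$, this gives
\begin{equation}\label{influence}
\E\|\Delta_i\|_2^2\le\frac1d\sum_{S\ne\emptyset}|S|\,\sigma^{2|S|-2}\|\widehat\psi(S)\|_2^2\le\frac{rH}{\sigma^2d}=:\zeta^2.
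\end{equation}

\paragraph{Comparing the two signs.}
Expanding the definition of $W$, we find
\[
\frac{2\sqrt T}\kappa\Big(\Gamma^{-1/2}W-\frac1{2T}\sum_{i=1}^T\big(\Psi(\sigma c_i)+\Psi(0)\big)\Big)=b+(A+A')\xi,
\]
where
\[
b=\frac1{\kappa\sqrt T}\sum_{i=1}^T(\Delta_i+\Delta_0),\qquad
A'=\big[\,(\Delta_1-\Delta_0)/\sqrt T,\ \dots,\ (\Delta_T-\Delta_0)/\sqrt T,\ 0\,\big].
\]
The left side is an invertible affine function of $W$. Neither this function nor $A$ depends on $s$. By Eq.~(\ref{influence}), $\E\|b\|_2\le2\zeta\sqrt T/\kappa$ and $\E\|A'\|_F\le2\zeta$. On the event in Eq.~(\ref{cover}), Lemma~\ref{gauss} compares the vector for each sign with the same vector $A\xi$. Hence
\[
\E\,\TV(\Lambda_+,\Lambda_-)\le0.01+\frac{C\zeta\sqrt T}\kappa\le0.01+\frac{r\,e^{CD}}{\sqrt d}.
\]
The last step uses $\log(100r)\le\log K\le D^2$ and $\log(200T)\le CD^2$.

Since $r\le\sqrt M$, we have $D\le C\sqrt{\log(M/\tau)}$. If the constant in the theorem is large enough, the last display is at most $0.1$. By Eq.~(\ref{gap}),
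\[
\E\Big[\mathbf 1_{\mathcal G}\Big(R(g)-\min_{f\in\cF}R(f)\Big)\Big]\ge\theta_0\Big(0.45-0.02-\frac1{16}\Big)>\frac{\theta_0}3.
\]
The variables $(c,J,s,\xi)$ are independent of the seed. Some fixed value of them in $\mathcal G$ therefore gives a valid distribution and an admissible error vector with excess risk above $\theta_0/3$.\qed

\section{Proofs of the Remaining Statements}\label{pf-rest}
\begin{proof}[Proof of Corollary~\ref{tight}]
The lower bound is Theorem~\ref{lower}. For the upper bound, we need only $CN\log^2M\le B\le M$. Take $t=\lfloor N/2\rfloor\le M$. Each stored number uses $b=O(\log M)$ bits, and $r_0=O(N\log M)$. Thus $r_0b\le B/2$ if $C$ is large enough. Theorem~\ref{upper} with $r=\lfloor B/(2b)\rfloor$ gives excess risk $O(\sqrt{M/(BN)}\log M)$. The excess risk is also at most $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{moment}]
An encoder that knows $\Pk$ can round $r^\star$ means to tolerance $M^{-p}$ using $O(r^\star\log M)$ bits. Theorem~\ref{lower} with $n=\infty$ therefore gives $r^\star\log M=\Omega(M/m)$. Theorem~\ref{barrier} gives the other term of the lower bound.

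For the upper bound, apply Theorem~\ref{upper} with
\[
n=\infty,\qquad t=\big\lfloor\min\{\theta m/2,\sqrt M\}\big\rfloor,\qquad r=\lceil C_1M\log M/t\rceil.
\]
Choose $C_1$ large, and then take $m/\log M$ and $M$ large. The excess risk is at most $\varepsilon/2$, and $r,r_0\le M$. Moreover, $r_0+r=O((M/m+\sqrt M)\log M)$.

A moment learner simulates this scheme with $\phi=(G_0h,Gh)/M$. Its decoder knows each unrounded coordinate $a$ to within $M\tau$, and performs the rounding itself with the same $U$. The result is unchanged unless $ta+U$ is within $tM\tau$ of an integer. This event does not depend on how $W$ is chosen. The probability that it occurs for some coordinate is at most $2(r_0+r)tM\tau\le4/\sqrt M\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{infinite}]
Let the seed contain an infinite sequence of independent uniform triples $(x_i,u_i,a_i)\in\mathcal X\times[0,1]\times\{0,1\}^b$. The encoder finds the first $i$ with $u_i\le\theta\Pk(x_i)$, draws $y\sim\Pk(\cdot\mid x_i)$, and stores $(a_i,y)$. The pair $(x_i,y)$ has law $\Pk$.

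The decoder finds the first index $j$ with $u_j\le\Pt(x_j)$ and $a_j=a_i$. By Eq.~(\ref{shift}), the index $i$ passes both tests. The expected number of earlier indices that pass the first test is $(1-\theta)/\theta$. Hence $j\ne i$ with probability at most $2^{-b}/\theta$.

Repeat this independently $s$ times with $b=\lceil\log_2(2s/(\theta\varepsilon))\rceil$. Except with probability $\varepsilon/2$, the decoder recovers all $s$ labeled examples. By Eq.~(\ref{base}), minimizing the URE on these examples has excess risk at most $\varepsilon/2$. The memory is $s(b+\lceil\log_2k\rceil)=O(s\log(2ks/\theta))$ bits, since $1/\varepsilon\le s$.
\end{proof}

\end{document}
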